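\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Approximating the Matrix Exponential with One ReLU Layer per Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Matrix Exponential with One Layer per Product}
\institute{}
\maketitle

\begin{abstract}
Deep ReLU networks can approximate the matrix exponential to any precision
$\epsilon$, and Padmanabhan and Brugiapaglia have bounded the width and depth
that suffice on $[-M,M]^{n\times n}$.
We give a short, self-contained proof of their theorem.
It rests on one observation: the integral of a binary digit over a short
interval is a difference of two absolute values.
After one pass over the input matrix, each multiplication by that matrix
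therefore costs a single hidden layer, and the network is just Horner's rule.
The same argument gives sharper bounds, namely width $30n^3E$ and depth $10E$,
where $E=2nM+\ln(1/\epsilon)$ and $\epsilon<e^{nM}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The matrix exponential is the solution operator of a linear differential
equation with constant coefficients, and its evaluation is a basic task of
numerical linear algebra~\cite{higham}.
Its power series involves only sums and products.
A ReLU network forms sums exactly, so the cost of approximating $e^A$ lies in
the products.

Padmanabhan and Brugiapaglia~\cite[Theorem 1]{pb} bound this cost by truncating
the series and expanding each entry of $A^k$ into $n^{k-1}$ monomials.
Each monomial is handled by a lemma of Adcock et al.~\cite{adcock} on products
of many numbers.
That lemma goes back to Schwab and Zech~\cite{schwab}, who arrange the
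multiplication networks of Yarotsky~\cite{yarotsky} in a binary tree.
Yarotsky's networks also underlie the approximation of matrix products, powers
and inverses by Kutyniok et al.~\cite{kutyniok}, who name the exponential as a
possible extension.
Huybrechs~\cite{huybrechs} treats the scalar exponential directly by folding.

The tree is needed because each of Yarotsky's products has depth of order
$\ln(1/\epsilon)$.
Performing them one after another would give a network too deep for the
theorem.
Liang and Srikant~\cite[Theorem 2]{liang} avoid this cost for scalar
polynomials: they extract the binary digits of the input once, after which each
product takes one layer.
However, digits are discontinuous, and their networks contain step units.
Can the same plan be carried out with ReLUs alone, uniformly in the input?

\vspace{0.15cm}
\noindent\textbf{Summary of Contributions.}
We show that it can, by replacing each digit with its integral over a short
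interval (Lemma~\ref{lem:product}).
The theorem of~\cite{pb} then follows from Horner's rule and one contraction
estimate (Theorem~\ref{thm:main}).
The proof needs no expansion into monomials, no product tree and no separate
estimate of the Taylor remainder, and it quotes no result on neural networks.
It also reduces the width from exponential to polynomial in $nM$ and removes
the extra logarithmic factors from the depth.

\vspace{0.15cm}
\noindent\textbf{Organization.}
Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:theory} contains the two lemmas and the theorem, with complete
proofs.
Section~\ref{sec:conclusions} compares the argument with earlier ones and lists
some open questions.

\section{Preliminaries}
\label{sec:preliminaries}
We collect our conventions on matrices, networks and binary digits.

\vspace{0.15cm}
\noindent\textbf{Matrices.}
For $A\in\R^{n\times n}$, let $e^A=\sum_{k\ge0}A^k/k!$.
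We write $\|A\|=\max_{i,j}|a_{ij}|$, so that the Frobenius norm satisfies
$\|A\|_F\le n\|A\|$.

\vspace{0.15cm}
\noindent\textbf{ReLU Networks.}
A ReLU deep neural network (DNN) is a map
$T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0$, where the $T_i$
are affine and $\sigma(z)=\max\{z,0\}$ acts componentwise.
Its depth is the number $L$ of hidden layers, and its width is the largest
number of neurons in a hidden layer.
An affine map has depth and width zero.
Since $|z|=\sigma(z)+\sigma(-z)$ and $z=\sigma(z)-\sigma(-z)$, two neurons
suffice to take an absolute value or to carry a number through a layer.
Affine operations between layers are absorbed into the $T_i$.

\vspace{0.15cm}
\noindent\textbf{Signed Binary Digits.}
For $p\ge1$ and $u\in\R$, let $d_p(u)=(-1)^{\lfloor 2^{p-1}(1-u)\rfloor}$.
We call the open intervals between consecutive points of $2^{1-p}\Z$ the
\emph{$p$-cells}.
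The function $d_p$ is constant on each $p$-cell, changes sign from one to the
next, and equals $-1$ on the leftmost $p$-cell of $[-1,1]$.
The binary expansion of $(1-u)/2$ has digits $(1-d_p(u))/2$, which gives
\begin{equation}
\label{eq:binary}
    u=\sum_{p=1}^{\infty}2^{-p}d_p(u),\qquad -1<u<1.
\end{equation}

\section{Theoretical Results: DNN Bounds via Horner's Rule}
\label{sec:theory}

A ReLU DNN cannot compute $d_p$, but it can compute a triangle wave with the
same sign.
The following lemma is a shifted form of the sawtooth construction of
Telgarsky~\cite{telgarsky}.

\begin{lemma}[Triangle Waves]
\label{lem:waves}
Let $g_0(z)=z$ and, for $p\ge1$, let $g_p(z)=|g_{p-1}(z)|-2^{-p}$ and
$t_p(x)=g_p(x+2^{-p})$. Then
\[
    t_p(x)=d_p(x)\operatorname{dist}(x,2^{1-p}\Z),\qquad |x|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
On the successive $p$-cells of $[-1,1]$, the function $g_p$ runs linearly from
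$2^{-p}$ down to $-2^{-p}$, then back up, and so on.
This is clear for $p=1$, and passing from $p$ to $p+1$ replaces each linear
piece by a descent followed by an ascent.
Hence $g_p$ has slope $d_p$ and vanishes at the midpoints of the cells.
From the midpoint of a cell $J$ to the next midpoint, its graph is thus a tent
with slopes $\pm1$ and with the sign that $d_p$ has on $J$ (the last tent is
cut off at $z=1$).
A shift to the left by $2^{-p}$ moves this tent onto $J$, which proves the
formula for $-1\le x\le1-2^{-p}$.
\hfill $\square$
\end{proof}

The next lemma is the key step.
Once the numbers $t_p(x)$ are known, it multiplies $x$ by any $y\in[-1,1]$
using one layer of absolute values.

\begin{lemma}[Multiplication in One Layer]
\label{lem:product}
Let $N\in\N$, $\delta=2^{-N}$ and
\[
    \mu(x,y)=\frac1{2\delta}\sum_{p=1}^{N}2^{-p}
    \bigl(|t_p(x)+\delta y|-|t_p(x)-\delta y|\bigr).
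\]
If $|x|\le\frac12$ and $|y|\le1$, then $|\mu(x,y)|\le|y|$ and
$|\mu(x,y)-xy|\le\delta$.
\end{lemma}

\begin{proof}
Fix $p\le N$ and let $m$ be a point of $2^{1-p}\Z$ nearest to $x$.
On the two $p$-cells adjacent to $m$ we have
$d_p(u)=s\operatorname{sgn}(u-m)$ for a fixed sign $s$, and
Lemma~\ref{lem:waves} gives $t_p(x)=s(x-m)$.
The points $x\pm\delta y$ lie within $2^{-p}+\delta\le2^{1-p}$ of $m$, so
\begin{align*}
    \int_{x-\delta y}^{x+\delta y}d_p(u)\,du
    &=s\bigl(|x-m+\delta y|-|x-m-\delta y|\bigr)\\
    &=|t_p(x)+\delta y|-|t_p(x)-\delta y|,
\end{align*}
where the integral is oriented.
With $D=\sum_{p=1}^N2^{-p}d_p$, we therefore have
\[
    \mu(x,y)=\frac1{2\delta}\int_{x-\delta y}^{x+\delta y}D(u)\,du,
    \qquad\text{while}\qquad
    xy=\frac1{2\delta}\int_{x-\delta y}^{x+\delta y}u\,du .
\]
The interval of integration has length $2\delta|y|$ and lies in $[-1,1]$.
Both claims follow, since $|D(u)|\le1$ and, by~\eqref{eq:binary},
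$|D(u)-u|\le\delta$ on $(-1,1)$.
\hfill $\square$
\end{proof}

We can now prove \cite[Theorem 1]{pb}, with explicit constants.
One point in its statement needs care.
As $\epsilon\to\infty$, the depth bound printed there tends to $-\infty$, and
no network has negative depth.
We therefore take its positive part $[z]_+=\max\{z,0\}$.
This changes nothing whenever the printed bound is nonnegative, which includes
all $\epsilon<e^{nM}$.

\begin{theorem}[DNN Approximation of the Matrix Exponential]
\label{thm:main}
Given $n\in\N$, $M\ge1$ and $\epsilon>0$, set
\[
    K=\left\lceil\max\left\{enM,\
    \frac{nM+\ln\bigl(\frac{\sqrt2}{\sqrt\pi\,\epsilon}\bigr)}{\ln 2}-1
    \right\}\right\rceil .
\]
Then some ReLU DNN $f_\epsilon$ satisfies
$\|f_\epsilon(A)-e^A\|_F\le\epsilon$ for all $A\in[-M,M]^{n\times n}$ and
\begin{align*}
    \operatorname{width}(f_\epsilon)&\le60\,K\,n^K,\\
    \operatorname{depth}(f_\epsilon)&\le10\Bigl[1+\ln(K)\Bigl(\ln(K)
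        +\ln\bigl(\tfrac{2e}{\epsilon}\bigr)+K\ln(nM)\Bigr)\Bigr]_+ .
\end{align*}
Moreover, if $\epsilon<e^{nM}$, then $f_\epsilon$ has width at most $30n^3E$
and depth at most $10E$, where $E=2nM+\ln(1/\epsilon)$.
\end{theorem}

\begin{proof}
If $\epsilon\ge e^{nM}$, the constant network $f_\epsilon=I$ suffices, because
$\|e^A-I\|_F\le e^{\|A\|_F}-1\le e^{nM}$.
Assume now that $\epsilon<e^{nM}$, so that $E>n$.
We use Lemma~\ref{lem:product} with $N=\lceil4E\rceil\le5E$.

\vspace{0.25cm}
\noindent\textbf{Step 1: Horner's rule.}
Let $r=2nM$, $B=A/r$ and $c_k=e^{-r}r^k/k!$.
The $c_k$ are positive and sum to $1$, and $\|BY\|\le\frac12\|Y\|$ for all
$Y\in\R^{n\times n}$.
The matrices $S_k=\sum_{j\ge k}c_jB^{j-k}$ therefore satisfy
\[
    \|S_N\|\le1,\qquad S_k=c_kI+BS_{k+1},\qquad e^A=e^rS_0 .
\]
We imitate this recursion, replacing $BY$ with the matrix $\mathcal M(Y)$ whose
entries are
$\mathcal M(Y)_{ij}=\frac1n\sum_{\ell=1}^n
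\mu\bigl(\frac{a_{i\ell}}{2M},y_{\ell j}\bigr)$.
That is, we define
\begin{equation}
\label{eq:horner}
    Y_N=0,\qquad Y_k=c_kI+\mathcal M(Y_{k+1})\quad(0\le k<N),\qquad
    f_\epsilon(A)=e^rY_0 .
\end{equation}
By Lemma~\ref{lem:product}, $\|\mathcal M(Y)\|\le\|Y\|$ and
$\|\mathcal M(Y)-BY\|\le\delta$ whenever $\|Y\|\le1$.
The first bound gives $\|Y_k\|\le\sum_{j\ge k}c_j\le1$ by downward induction.
The second then gives
\[
    \|Y_k-S_k\|\le\delta+\tfrac12\|Y_{k+1}-S_{k+1}\| .
\]
Hence $\|Y_0-S_0\|\le2\delta+2^{-N}=3\cdot2^{-N}$.
Since $e^r=\epsilon e^E$ and $N\ge4E$, we obtain
\[
    \|f_\epsilon(A)-e^A\|_F\le3ne^r2^{-N}\le3n(e/16)^E\epsilon
    \le3n\,5^{-n}\epsilon\le\epsilon .
\]

\vspace{0.25cm}
\noindent\textbf{Step 2: Counting neurons.}
The first $N$ layers compute the $n^2N$ numbers $t_p(\frac{a_{i\ell}}{2M})$,
$p\le N$, in parallel.
Each of them takes $p$ successive absolute values and is then carried forward,
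at a cost of two neurons per layer.
Each of the next $N$ layers keeps carrying these numbers and performs one step
of~\eqref{eq:horner}, which takes $2n^3N$ absolute values in parallel.
Thus the depth is $2N\le10E$, and the width is at most
$2n^2N+4n^3N\le30n^3E$.

\vspace{0.25cm}
\noindent\textbf{Step 3: Comparison with $K$.}
The definition of $K$ gives $K\ge3$, $K\ge2nM$ and
$nM+\ln(1/\epsilon)\le K\ln2+\ln\sqrt{2\pi}\le K+1$.
Hence $E\le\frac32K+1\le2K$, and the width is at most $60Kn^3\le60Kn^K$.
Next, the inequality $z\ln z\ge z-1$ gives $K\ln(nM)\ge2nM-2$.
Together with $\ln(2eK)\ge2$, this yields
\[
    0<E\le\ln(K)+\ln\bigl(\tfrac{2e}{\epsilon}\bigr)+K\ln(nM).
\]
As $\ln(K)\ge1$, the depth bound follows.
\hfill $\square$
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We derived the width and depth bounds of~\cite{pb} from the binary
expansion~\eqref{eq:binary} and Horner's rule.
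When its multiplication lemma is unpacked, the argument sketched in~\cite{pb}
passes through a squaring network, polarization, a product tree with its own
error analysis, an expansion of $A^k$ over index paths, and a remainder
estimate.
Repeated matrix squaring, as in~\cite{kutyniok}, would avoid the path expansion
but keep the other stages, with the tree now acting on matrices.
Here the explicit formula of Lemma~\ref{lem:product} makes a product so cheap
that no tree is needed, and one contraction controls the truncation and
multiplication errors together.
For fixed $n$ and $M$, the depth bound improves from order
$\ln(1/\epsilon)\ln\ln(1/\epsilon)$ to order $\ln(1/\epsilon)$.

The closest earlier construction is that of Liang and Srikant~\cite{liang},
from which we took the idea of computing digits once and reusing them.
There is also a link with~\cite{yarotsky}.
The step function $D$ is the derivative of a piecewise linear interpolant of
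$u^2/2$, so $\mu$ is, up to scaling, a central difference of Yarotsky's
approximate square.
What Lemma~\ref{lem:product} adds is that this difference can be evaluated in
one ReLU layer from $y$ and from quantities that depend only on $x$.

\subsubsection{Future Work.}
We leave two questions open.
First, the theorem places no restriction on the weights, and our output layer
has weights that are exponentially large in $N$.
It would be useful to know how the construction behaves in finite precision or
as an initialization for training.
Second, we prove no lower bounds, and we do not know how far the width can be
reduced at depth $O(E)$.

\end{document}
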